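# One Pass over the Contexts: VAF-Representability in $O(n+mk)$ Time and Tight Bounds for Realisability

Claude

*Autonomous unpublished manuscript*

## Abstract

A context-dependent argumentation framework records which attacks succeed in which contexts. It is representable by a value-based framework if one value assignment, with one strict total order of the values per context, explains the whole record. Sadowski and Chudziak decide this in $O(n^2k+nmk)$ time for $n$ arguments, $m$ attacks, and $k$ contexts. We show that every obstruction involves at most two contexts, and obtain a one-pass algorithm running in $O(n+mk)$ time. This is optimal for $k\ge2$ when the record is given as a table. If only $M$ entries of the table are specified, the problem becomes P-complete but is solvable in $(n+k+M)^{1+o(1)}$ time. We also classify realisability, where only the extensions must be reproduced. With self-attacks allowed, it is NP-complete for grounded semantics, $\Sigma^p_2$-complete for stable and complete semantics, and $\Sigma^p_3$-complete for preferred semantics, both for one context and for families.

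**Keywords:** abstract argumentation · value-based argumentation · computational complexity

## 1 Introduction

Dung's frameworks determine acceptance from a graph of attacks [1]. Value-based argumentation frameworks (VAFs) let an audience filter that graph: an attack fails when the audience prefers the value of its target to the value of its source [2]. The context-dependent argumentation frameworks (CDAFs) of Sadowski and Chudziak allow an arbitrary filter in each context [3, 4]. A privacy objection may, for instance, prevail in an audit and fail in an emergency, with no ordering of values offered as the reason.

Sadowski and Chudziak ask when such a reason can be supplied afterwards [4]. Their main theorem decides whether a VAF reproduces all defeats of a CDAF in $O(n^2k+nmk)$ time, by merging classes of arguments for up to $n$ rounds. For the weaker demand of reproducing the extensions, they give single-context upper bounds of NP for grounded semantics and $\Sigma^p_3$ for preferred semantics. They leave the lower bounds and the case of several contexts open.

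We address three questions. First, are the repeated rounds necessary? Second, can the bound be improved even when some outcomes are unobserved? Third, does any efficient criterion survive the passage from defeats to extensions?

Several earlier works infer preferences from argumentative behaviour. Airiau et al. rationalise profiles of frameworks by shared values and individual preferences [5]. Their preferences are preorders, whereas here distinct values cannot be tied, which is what couples the contexts. The cycle test for a single context appears in [4, Proposition 1] and in the work of Zaninotto et al. [6]. The latter also decide in polynomial time whether some preference makes one given labelling complete. Realisability prescribes all extensions and fixes no labelling. It also differs from realisability in the sense of Dunne et al. [7], where the attack relation can be chosen freely.

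Section 3 gives the two-context criterion and an $O(n+mk)$ algorithm, with a matching lower bound for tables with $k\ge2$. It then extends the result to partial tables, in almost-linear time. Section 4 determines the complexity of realisability under the four classical semantics, with self-attacks allowed as in [4]. Section 5 bounds the frequency of representable instances under uniform sampling. Section 6 collects the remaining questions.

## 2 Preliminaries

An *argumentation framework* consists of a finite set $\mathcal A$ of arguments and a defeat relation on it. A set $S$ *defends* $a$ if it defeats every defeater of $a$. A conflict-free set is *admissible* if it defends its members, *complete* if it defends exactly its members, and *stable* if it defeats all other arguments. The *grounded* extension is the least complete set, and the *preferred* extensions are the maximal admissible sets. Stable extensions are preferred, and preferred extensions are complete [1]. A conflict-free set neither contains nor defends an argument that defeats itself.

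**Definition 1** ([3, 4]). A *CDAF* is a tuple $D=\langle\mathcal A,R,\mathcal C,\delta\rangle$ with attacks $R\subseteq\mathcal A\times\mathcal A$, a finite non-empty set $\mathcal C$ of contexts, and a defeat function $\delta\colon\mathcal C\times R\to\{0,1\}$.

An attack $e$ is *operative* in $c$ if $\delta(c,e)=1$ and *suppressed* in $c$ if $\delta(c,e)=0$. The operative attacks are the defeats of the framework $AF_c$. We write $n=|\mathcal A|$, $m=|R|$, and $k=|\mathcal C|$. Running times refer to the word RAM.

**Definition 2** ([4]). Take an assignment $\mathit{val}\colon\mathcal A\to V$ and a strict total order $\succ_c$ on $V$ for each context. Let $AF'_c$ keep the attacks $(a,b)\in R$ with $\mathit{val}(a)\succeq_c\mathit{val}(b)$. These data *represent* $D$ if $AF'_c=AF_c$ for every $c$. They *realise* $D$ under a semantics $\sigma$ if $\sigma(AF'_c)=\sigma(AF_c)$ for every $c$.

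*Representability* and *realisability* ask whether such data exist.

## 3 Representability in One Pass

For each context $c$, define a directed multigraph $G_c$ on $\mathcal A$. An attack $(a,b)$ contributes the arc $a\to b$ if it is operative in $c$, and the arc $b\to a$ if it is suppressed. Every representation satisfies

$$u\to v\text{ in }G_c\quad\Longrightarrow\quad \mathit{val}(u)\succeq_c\mathit{val}(v).\tag{1}$$

Call an attack *tied* in $c$ if its ends lie in one strongly connected component (SCC) of $G_c$. The *core* $R^*$ is the set of attacks operative in every context.

### 3.1 The criterion and the algorithm

**Theorem 1.** *A CDAF is representable iff no attack is both tied in some context and suppressed in some, possibly the same, context. In that case the SCCs of $\langle\mathcal A,R^*\rangle$ are the value classes of a representation, and they refine the value classes of every representation.*

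*Proof.* By (1), every representation is constant on each SCC of each $G_c$. So the ends of a tied attack have equal values, and the attack is never suppressed. Every $G_c$ contains the core, so every representation is also constant on the SCCs of the core.

Conversely, suppose the condition holds. Every arc on a cycle of $G_c$ comes from a tied attack, and hence from the core. Thus $G_c$ and the core have the same SCCs. Take these as values, and let $\succ_c$ be a topological order of the condensation of $G_c$, with tails above heads.

An operative attack $(a,b)$ gives the arc $a\to b$, so $\mathit{val}(a)\succeq_c\mathit{val}(b)$. A suppressed attack $(a,b)$ is not tied. Its arc $b\to a$ therefore joins distinct components, so $\mathit{val}(b)\succ_c\mathit{val}(a)$. ∎

In particular, a CDAF is representable iff each restriction to at most two contexts is. Merges never need to be propagated between contexts, and two marks per attack suffice.

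**Algorithm 1.** Deciding representability.

```
1  if R is empty, return "representable"
2  discard isolated arguments; leave all tied[e] and off[e] unset
3  for each context c:
4      build G_c and compute its SCCs
5      for each attack e = (a,b):
6          if a and b share an SCC, set tied[e] := c
7          if δ(c,e) = 0, set off[e] := c
8          if tied[e] and off[e] are both set,
9              return "not representable" with (e, tied[e], off[e])
10 return "representable"
```

**Theorem 2.** *Let $\delta$ be given as a table.*

1. *Representability is decidable deterministically in $O(n+mk)$ time and $O(n+m)$ words of working space, in one pass over the contexts.*
2. *For every $k\ge2$ and even $m\le n(n-1)$, there is an instance on which every correct deterministic algorithm reads all $mk$ entries. Every randomised algorithm with error at most $1/3$ reads at least $mk/3$ of them in expectation.*
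3. *Representability is NL-complete, and NL-hard already for $k=1$.*

*Proof.* (1) Algorithm 1 tests the condition of Theorem 1. At most $2m$ arguments survive line 2, so each context costs $O(m)$ time with Tarjan's algorithm [8]. Only the marks are kept between contexts.

(2) Let $R$ consist of $m/2$ mutual pairs on $\{1,\dots,n\}$. In every context, let $(a,b)$ be operative iff $a>b$. This instance is representable.

Flipping any one entry, in a context $c$, turns two parallel arcs of $G_c$ into a two-cycle. Both attacks of that pair become tied in $c$, and one of them is suppressed in another context. So every single flip changes the answer. The runs on the original and the flipped table coincide unless the flipped entry is read. Hence a deterministic algorithm reads each entry, and a randomised one reads each with probability at least $1/3$.

(3) To certify non-representability in logarithmic space, guess an attack, a context suppressing it, and a context $c$. Then guess, arc by arc, paths in both directions between its ends in $G_c$. NL is closed under complement [9, 10], which gives membership.

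For hardness, take a digraph with vertices $s\ne t$ and no arc $(s,t)$. Make its arcs operative attacks, and add $(s,t)$ as a suppressed attack. This attack is tied iff $s$ reaches $t$. ∎

Both answers can be certified within the same time bound. On rejection, one search in $G_{\mathrm{tied}[e]}$ finds a cycle through the arc of $e$. On acceptance, $k$ topological sorts give the orders. The values of isolated arguments are listed once and placed last in every order.

**Compressed input.** The file format of [4] lists only the suppressed entries. With $s$ such entries the input has size $N=n+m+k+s$, and Algorithm 1 takes $O(N^2)$ time. This exponent is optimal under the directed cycle hypothesis (see [11]), taken here for randomised algorithms. It states that for every $\varepsilon>0$ there is a constant $\ell$ such that directed $\ell$-cycles in $m$-arc graphs cannot be detected in $O(m^{2-\varepsilon})$ time.

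To see this, use colour coding [12]. Delete isolated vertices, colour the others at random with $0,\dots,\ell-1$, and keep the arcs that raise the colour by one modulo $\ell$. For each vertex $v$ of colour $0$, redirect its incoming arcs to a new vertex $v'$, add the attack $(v,v')$, and add a context suppressing only that attack. Add also one context that suppresses nothing.

The attack graph is acyclic and $N=O(m)$. By Theorem 1, the instance is non-representable iff the kept arcs lead from some $v$ to $v'$, that is, iff an $\ell$-cycle survived. A given cycle survives with probability at least $\ell^{-\ell}$. So constantly many calls to an $O(N^{2-\varepsilon})$ algorithm would refute the hypothesis.

### 3.2 A worked trace

The example in [4] has a mutual pair $w\leftrightarrow x$ and a cycle $x\to y\to z\to x$. Context $c_1$ suppresses nothing, and $c_2$ suppresses only $(x,y)$. The graph $G_{c_1}$ is strongly connected, so Algorithm 1 marks all five attacks as tied. It rejects on reading $\delta(c_2,(x,y))=0$.

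Now replace $c_1$ by a context $c_3$ that suppresses only $(z,x)$. Both graphs have the components $\{w,x\}$, $\{y\}$, and $\{z\}$, and only the mutual pair is tied. The algorithm accepts, with $\{y\}\succ_{c_2}\{z\}\succ_{c_2}\{w,x\}$ and $\{w,x\}\succ_{c_3}\{y\}\succ_{c_3}\{z\}$.

### 3.3 Partial defeat functions

Suppose now that $\delta$ is given by a list of $M$ specified entries, and that a representation need agree only with these. Build each $G_c$ from the specified entries. Merges can now cascade between contexts. We carry out the forced merges of [4] with the following tool.

*Incremental SCCs* (Chen et al. [13, Theorem 1.8]). A deterministic algorithm explicitly maintains the SCCs of a digraph under $M$ arc insertions in $M^{1+o(1)}$ total time.

**Theorem 3.** *Representability of a partial defeat function with $M$ entries is decidable deterministically in $(n+k+M)^{1+o(1)}$ time. It is P-complete under logspace reductions, already for $k=2$.*

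*Proof.* Call a partition of $\mathcal A$ *closed* if contracting its classes leaves every $G_c$ acyclic apart from loops. As in Theorem 1, topological sorting turns a closed partition into a representation, provided no suppressed attack lies inside a class.

*Algorithm.* Let $H$ have a vertex $(c,a)$ whenever $a$ occurs in an entry of context $c$. There are at most $2M$ vertices. Insert the arcs of each $G_c$ into the corresponding part of $H$, and maintain the SCCs of $H$. Whenever two SCCs merge, put a pair of vertices, one from each, into a queue.

Also maintain a partition of $\mathcal A$, initially into singletons. Each class has a dictionary holding one representative vertex for every context in which the class occurs.

To process a queued pair $(c,a),(c,b)$, unite the classes of $a$ and $b$ if they differ, and merge their dictionaries. Whenever both dictionaries have a representative for the same context, insert arcs in both directions between the two and discard one from the dictionary. When the queue is empty, reject iff a suppressed attack lies inside a class.

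*Correctness.* Three invariants hold.

1. Every arc of $H$ comes from some $G_c$, or joins vertices of one context and one class.
2. The vertices of one context and one class are strongly connected.
3. Every representation is constant on every class.

The first two hold by construction. By the first and third, implication (1) extends to all arcs of $H$. So the arguments of a queued pair have equal values, and uniting their classes preserves the third. Rejection is therefore correct.

When the queue is empty, $(c,a)$ and $(c,b)$ are strongly connected iff $a$ and $b$ share a class. The contracted $G_c$ is then the condensation of its part of $H$, up to loops and isolated vertices. So the partition is closed, and acceptance is correct.

*Time.* Each new pair of arcs discards a representative, so at most $5M$ arcs are inserted in total. At most $2M$ pairs are queued. In each union, move the dictionary of the class that owns fewer vertices of $H$. Each representative then moves $O(\log M)$ times, at logarithmic cost per move. The bound follows.

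*Hardness.* We reduce from the P-complete value problem for layered monotone circuits [14]. Layer $0$ holds constants, every gate in layer $i\ge1$ has two inputs in layer $i-1$, and the output $z$ is in layer $d\ge1$. Use contexts $0$ and $1$, an argument $o$, and two copies $g^+,g^-$ of each gate or constant $g$. Specify the following entries.

- Both copies of each true constant have operative mutual attacks with $o$ in context $0$.
- Let $\gamma$ be a copy of a gate in layer $i\ge1$ with inputs $p,q$. In context $i\bmod2$, the attacks $p^+\to\gamma\to q^-$ are operative. For an OR gate, so are $q^+\to\gamma\to p^-$.
- The attack $(o,z^+)$ is suppressed in context $(d+1)\bmod2$.

By (1) and induction on layers, every representation gives both copies of every true gate the value of $o$. So there is no representation if $z$ is true.

If $z$ is false, form one class $T$ from $o$ and all copies of true gates and constants, and leave the other arguments as singletons. The suppressed attack joins distinct classes.

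Fix a context $j$ and contract $T$. For a false $g$ in a layer of parity different from $j$, the copy $g^+$ is a source and $g^-$ is a sink, so neither lies on a cycle. A copy of a false $g$ in a layer of parity $j$ is adjacent only to copies of its inputs. If it lay on a cycle, its predecessor and successor would therefore both be $T$, and this would make $g$ true. So the partition is closed, and a representation exists. ∎

## 4 The Complexity of Realisability

Table 1 compares the bounds of [4] with those proved here.

**Table 1.** The realisability results hold both for one context and for families. The bounds NP and $\Sigma^p_3$ from [4] concern one context.

| Problem | Bound in [4] | This paper |
|---|---|---|
| Representability | $O(n^2k+nmk)$ | $O(n+mk)$; NL-complete |
| Representability, partial $\delta$ | not treated | $(n+k+M)^{1+o(1)}$; P-complete |
| Realisability, grounded | in NP | NP-complete |
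| Realisability, stable | decidable | $\Sigma^p_2$-complete |
| Realisability, complete | decidable | $\Sigma^p_2$-complete |
| Realisability, preferred | in $\Sigma^p_3$ | $\Sigma^p_3$-complete |

**Theorem 4.** *Realisability of CDAFs, with self-attacks allowed, is NP-complete under grounded semantics, $\Sigma^p_2$-complete under stable and under complete semantics, and $\Sigma^p_3$-complete under preferred semantics. Hardness holds for one context, and also if at most three values may be used.*

For membership, guess an assignment with at most $n$ values and $k$ orders, and compare $AF_c$ with $AF'_c$ for every $c$. Grounded extensions are computable in polynomial time. Stable and complete sets are recognisable in polynomial time, so for these the comparison is in coNP. Two frameworks have the same preferred extensions iff every admissible set of either lies inside an admissible set of the other. This is a $\Pi^p_2$ condition.

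The rest of the section proves hardness for a single context, whose framework we call $F$. An assignment and an order then amount to a *ranking* $r\colon\mathcal A\to\mathbb N$. Its framework $F_r$ keeps the attacks $(a,b)\in R$ with $r(a)\ge r(b)$, including all self-attacks. Every ranking we construct takes values in $\{0,1,2\}$.

We reduce from SAT, from the $\Sigma^p_2$-complete problem $\exists X\forall Y\,\neg\psi$, and from the $\Sigma^p_3$-complete problem $\exists X\forall Y\exists Z\,\varphi$ [15]. Here $\psi$ and $\varphi$ are in CNF, no clause is empty, and $X\ne\emptyset$. We may assume that $\psi$ has at least two clauses, that one of them is a tautology $K_0=x_1\vee\bar x_1$ with $x_1\in X$, and that no clause of $\psi$ contains complementary $Y$-literals. Truth assignments are identified with their sets of true literals.

### 4.1 Grounded semantics

Given a CNF formula, take an argument $K$ for each clause and arguments $\ell,g_\ell$ for each literal. The operative attacks are $\ell\to\ell$, and $\ell\to K$ for $\ell\in K$. The suppressed attacks are $g_\ell\to\ell$ and $\ell\to g_{\bar\ell}$. The grounded extension of $F$ is the set $\Gamma$ of all $g_\ell$.

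Given a model, set $r(\ell)=1$ and $r(g_{\bar\ell})=2$ for each true $\ell$, and give all other arguments rank $0$. For true $\ell$, the argument $g_{\bar\ell}$ is undefeated, and it defeats $\bar\ell$, the only attacker of $g_\ell$. So the grounded extension of $F_r$ contains $\Gamma$. Each clause is defeated by a true literal, which $\Gamma$ does not defeat, and each literal defeats itself. Thus $\Gamma$ defends nothing else and is the grounded extension.

Conversely, let $\Gamma$ be the grounded extension of some $F_r$. Call $\ell$ *live* if $\Gamma$ does not defeat it, that is, if $r(g_\ell)<r(\ell)$. Since $\Gamma$ defends $g_{\bar\ell}$, a live literal also satisfies $r(\ell)<r(g_{\bar\ell})$. Hence $r(g_\ell)<r(g_{\bar\ell})$, and complementary literals cannot both be live. Since $\Gamma$ defends no clause, every clause contains a live literal. So the formula is satisfiable.

### 4.2 Stable semantics

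Given $\exists X\forall Y\,\neg\psi$, take fresh variables $e,w$. The arguments are the literals over $X\cup Y\cup\{e,w\}$, the clauses, an argument $g$, and the set $U=\{u_x:x\in X\}$. The operative attacks are:

- $v\leftrightarrow\bar v$ for $v\in Y\cup\{e,w\}$, and $\bar w\to g$;
- $w\to\ell$, $\bar e\to\ell$, and $\ell\to u_x$ for $x\in X$ and $\ell\in\{x,\bar x\}$;
- $K\to K$, $e\to K$, $g\to K$, and $\ell\to K$ for each clause $K$ and each $\ell\in K$.

The suppressed attacks are $e\to u_x$ and $g\to u_x$ for $x\in X$, and $g\to\ell$ for each $Y$-literal $\ell$.

A stable extension of $F$ picks one member of each mutual pair, and this choice determines the rest. Choosing both $\bar e$ and $\bar w$ leaves $K_0$ undefeated. Let $L_X$ be the set of all $X$-literals. As $\beta$ ranges over the assignments to $Y$, the stable extensions are therefore

$$S_1^\beta=\beta\cup\{e,w,g\}\cup U,\qquad S_2^\beta=\beta\cup\{\bar e,w,g\}\cup U,\qquad S_3^\beta=\beta\cup\{e,\bar w\}\cup L_X.$$

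*From a witness to a ranking.* Let $\alpha$ be an assignment to $X$ with $\forall Y\,\neg\psi(\alpha,Y)$. Give rank $0$ to $e,\bar e,g$, the clauses, and the $X$-literals outside $\alpha$. Give rank $1$ to all other arguments.

Then $F_r$ is $F$ without the defeats $\bar e\to\ell$ for $\ell\in\alpha$ and $\ell\to u_x$ for $\ell\notin\alpha$. The choices other than $\{\bar e,\bar w\}$ still give exactly the sets $S_i^\beta$. The remaining candidate is $\beta\cup\{\bar e,\bar w\}\cup\alpha$, and it fails to defeat a clause falsified by $\alpha\cup\beta$. So $r$ realises $F$.

*From a ranking to a witness.* Let $r$ realise $F$. We read off four facts.

1. Every $S_1^\beta$ is conflict-free in $F_r$. So $r(e),r(g)<r(u_x)$ for all $x$, and $r(g)<r(\ell)$ for all $Y$-literals $\ell$.
2. Each member of a mutual pair is omitted by some extension and must be defeated by it. By fact 1, only its partner can do so. Likewise $\bar w$ defeats $g$.
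3. $S_3^\beta$ defeats $u_x$, and $e$ does not. So some $\ell_x\in\{x,\bar x\}$ has $r(\ell_x)\ge r(u_x)>r(g)$. Put $\alpha=\{\ell_x:x\in X\}$.
4. Given $K$, choose $\beta$ falsifying its $Y$-literals. The only attacker of $K$ in $S_2^\beta$ is $g$, so $r(K)\le r(g)$.

Suppose that $\alpha\cup\beta$ satisfies $\psi$. Let $L=\{\ell\in L_X:r(\ell)>r(\bar e)\}$. Fact 2 gives $r(\bar e)=r(e)$, so facts 1 and 3 give $\alpha\subseteq L$.

The set $\beta\cup\{\bar e,\bar w\}\cup L$ is conflict-free in $F_r$. It defeats the omitted pair members and $g$ by fact 2, the set $L_X\setminus L$ through $\bar e$, and $U$ by fact 3. It defeats every clause by facts 1, 3, and 4. So it is stable in $F_r$ but not in $F$, a contradiction. Hence $\alpha$ is a witness.

### 4.3 A choice gadget

The last two reductions modify the standard translation of formulas into frameworks [16, 17]. Each variable in $X$ becomes a four-cycle that no ranking reproduces exactly. The way a ranking departs from the cycle selects a truth value.

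Let $\varphi$ be a CNF formula over a set of variables containing $X$. Take an argument $t$, an argument for each clause, an argument $\ell$ for each literal, and a *twin* $\ell'$ for each $X$-literal. Both $\ell$ and $\ell'$ are *literal arguments* and *stand for* $\ell$. The operative attacks are:

- $v\leftrightarrow\bar v$ for variables $v\notin X$;
- $x'\to\bar x\to x\to\bar x'\to x'$ for $x\in X$;
- $K\to K$, $K\to t$, and $a\to K$ whenever $a$ stands for a literal of the clause $K$.

The suppressed attacks are $\bar x\to x'$ and $\bar x'\to x$ for $x\in X$.

Each reduction adds *locks*. A lock attacks itself and some literal arguments. Its other attackers are $t$ or literals of variables outside $X$. All these attacks are operative.

For an assignment $\alpha$ to $X$, let $F_\alpha$ be induced by the following ranking, in which every argument not listed has rank $2$.

| | rank 1 | rank 0 | defeats within the gadget |
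|---|---|---|---|
| $x\in\alpha$ | $x'$ | $\bar x$ | $x\leftrightarrow\bar x'\to x'\to\bar x$ |
| $\bar x\in\alpha$ | $x$ | $\bar x'$ | $x'\leftrightarrow\bar x\to x\to\bar x'$ |

Each $X$-literal $\ell$ has exactly one argument of rank $2$, its *upper twin*. This is $\ell$ if $\ell\in\alpha$ and $\ell'$ otherwise. Outside the gadgets, $F_\alpha$ differs from $F$ only in that lower twins do not defeat clauses.

In both $F$ and $F_\alpha$, each literal argument $a$ has exactly one defeater $\pi(a)$ among the literal arguments, and it stands for the opposite literal. Outside the gadgets, $\pi^2(a)=a$. Inside a gadget, $\pi^2(a)$ is the other twin in $F$ and the upper twin in $F_\alpha$.

For a consistent set $P$ of literals, let $S(P)$ consist of $t$ and all arguments standing for members of $P$. No attack of $R$ lies inside $S(P)$. In both frameworks, $S(P)$ defeats exactly the clauses that meet $P$.

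**Lemma 1.** *Let $S$ be admissible in $F$ or in $F_\alpha$, and let $P$ be the set of literals for which its members stand. Then $P$ is consistent, and it meets every clause if $t\in S$. If $S$ has no primed argument, then $P$ has no $X$-literal in the case of $F$, and all its $X$-literals lie in $\alpha$ in the case of $F_\alpha$.*

*Proof.* Since $S$ contains no lock, it can defend $a$ against $\pi(a)$ only through $\pi^2(a)$. So $S$ is closed under $\pi^2$, which gives the last claim. If $x,\bar x\in P$ with $x\in X$, then $S$ contains the whole gadget in $F$, or both upper twins in $F_\alpha$. Either is a conflict. Complementary literals of other variables conflict directly. Finally, defending $t$ requires defeating every clause. ∎

**Lemma 2.** *Let $r$ be any ranking such that each literal argument belongs to an admissible set of $F_r$. Then $v$ and $\bar v$ defeat each other for every $v\notin X$. Moreover, there is an assignment $\alpha$ to $X$ such that each unprimed argument $\ell\in\alpha$ has $r(\ell)\ge r(\ell')$ and defeats every literal argument that defeats it.*

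*Proof.* Admissible sets contain no locks, so the hypothesis gives:

$(*)$ A literal argument that defeats another literal argument is itself defeated by a literal argument.

At least one direction of $v\leftrightarrow\bar v$ succeeds, so by $(*)$ both do.

For $x\in X$, let $\rho$ be the largest rank in its gadget. If $r(\bar x)=\rho$, put $\bar x$ in $\alpha$. Its only attacker in the gadget is $x'$, which it defeats.

Otherwise we claim that $r(x)=\rho$. Suppose not. If $r(\bar x')=\rho$, then $\bar x'$ defeats $x$ and is not defeated by $x$, its only attacker in the gadget. If $r(\bar x')<\rho$, then $x'$ alone has rank $\rho$, so it defeats $\bar x$ and has no defeater in the gadget. Both cases contradict $(*)$.

So put $x$ in $\alpha$. Its attackers in the gadget are $\bar x$, which does not defeat it, and $\bar x'$, which it defeats. ∎

### 4.4 Preferred semantics

Given $\exists X\forall Y\exists Z\,\varphi$, add a fresh variable $y_0$ to $Y$ and add the literal $y_0$ to every clause. This preserves the truth value. Use the construction of Section 4.3 with one lock $h$. It is attacked by $t$, and it attacks all primed arguments and all $Z$-literals.

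For each model $\mu$ of $\varphi$, the set $S(\mu)$ is stable in $F$ and in every $F_\alpha$. Indeed, it defeats $h$ and all clauses, and it contains $\pi(a)$ for each omitted literal argument $a$.

*From a witness to a ranking.* Suppose $\forall Y\exists Z\,\varphi(\alpha,Y,Z)$, and let $S$ be admissible in $F$ or in $F_\alpha$. If $t\in S$, Lemma 1 puts $S$ inside $S(\mu)$ for some model $\mu$.

If $t\notin S$, then $S$ does not defeat $h$, so it contains no primed argument and no $Z$-literal. By Lemma 1, $S\subseteq\alpha\cup\beta$ for some assignment $\beta$ to $Y$. Since $\alpha\cup\beta$ extends to a model, $S$ again lies inside some $S(\mu)$.

So the preferred extensions of both frameworks are exactly the sets $S(\mu)$.

*From a ranking to a witness.* Let $r$ realise $F$. Every assignment containing $y_0$ is a model, and $\{\bar y_0\}$ is admissible in $F$. So every literal argument lies in a preferred extension of $F$, and hence of $F_r$. Take $\alpha$ from Lemma 2.

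Let $\beta$ be any assignment to $Y$. The set $\alpha\cup\beta$ of unprimed arguments has no internal attack and is not attacked by $h$. By Lemma 2 it is admissible in $F_r$. It therefore lies in a preferred extension $E$ of $F_r$, which is also preferred in $F$.

Since $E$ contains an $X$-literal, Lemma 1 shows that it contains a primed argument. It must then defeat $h$, so $t\in E$. By Lemma 1 its literals are consistent and meet every clause. Thus $\alpha\cup\beta$ extends to a model, and $\alpha$ is a witness.

### 4.5 Complete semantics

Given $\exists X\forall Y\,\neg\psi$, obtain $\varphi$ by adding a fresh positive literal $s_K$ to each clause $K$. Use the construction of Section 4.3 with two locks:

- $h_1$ is attacked by every $s_K$ and attacks all primed arguments;
- $h_2$ is attacked by $t$ and attacks all literal arguments.

Let $\mathcal E$ be the family of sets $S(P)$ where $P$ is consistent, meets every clause of $\varphi$, and contains some $s_K$.

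Consider $F$ or any $F_\alpha$. Every argument has a defeater, so $\emptyset$ is complete. Every non-empty admissible set contains $t$, because of $h_2$.

A conflict-free set containing $t$ and some $s_K$ defeats both locks. It therefore defends a literal argument $a$ iff it contains $\pi^2(a)$. So it contains exactly the literal arguments it defends iff it contains both or neither of each pair of twins, that is, iff it has the form $S(P)$. Such a set defends $t$ iff $P$ meets every clause. Hence the complete extensions containing some $s_K$ are exactly the members of $\mathcal E$.

Now take a non-empty admissible set containing no $s_K$. It has no primed argument, because of $h_1$. By Lemma 1 its literals are consistent and meet every clause of $\psi$. In $F$ this is impossible, since the set has no $X$-literal and so misses $K_0$. In $F_\alpha$ it implies that $\psi(\alpha,Y)$ is satisfiable.

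*From a witness to a ranking.* We have shown that the complete extensions of $F$ are $\mathcal E\cup\{\emptyset\}$. If $\alpha$ is a witness, these are also the complete extensions of $F_\alpha$.

*From a ranking to a witness.* Let $r$ realise $F$. For a clause $K$ of $\psi$ and $\ell\in K$, put

$$E_{K,\ell}=S\bigl(\{\ell,\bar s_K\}\cup\{s_J:J\ne K\}\bigr).$$

This set belongs to $\mathcal E$, since $\psi$ has at least two clauses. So does $S(P)$ whenever $P$ consists of all $s_J$ and one literal over $X\cup Y$. These sets cover all literal arguments, so Lemma 2 applies and gives an assignment $\alpha$.

Suppose that $\alpha\cup\beta$ satisfies $\psi$. Let $S$ consist of $t$, the unprimed arguments in $\alpha\cup\beta$, and all $\bar s_K$. It has no internal attack. We check that it defeats each of its defeaters in $F_r$.

- Literal arguments are covered by Lemma 2, and $h_1$ attacks no member of $S$.
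- Suppose $h_2$ defeats a member of $S$. That member lies in some admissible set, which can defeat $h_2$ only through $t$. So $t$ defeats $h_2$.
- Suppose $K$ defeats $t$, and choose $\ell\in K\cap(\alpha\cup\beta)$. The extension $E_{K,\ell}$ must defeat $K$, and its only attackers of $K$ stand for $\ell$. By Lemma 2, the unprimed argument $\ell$ has the largest rank among them. So $\ell$ defeats $K$.

Thus $S$ is admissible and lies in a complete extension of $F_r$. That extension is non-empty, and it contains no $s_K$ because $\bar s_K$ defeats $s_K$. It is not in $\mathcal E\cup\{\emptyset\}$, a contradiction. So $\alpha$ is a witness, and Theorem 4 is proved. ∎

## 5 How Rare Is Representability?

Sadowski and Chudziak measure the fraction $p(n,k)$ of representable instances among labelled CDAFs without self-attacks, for $n\le5$ and $k\le4$ [4]. A direct count gives bounds for all sizes.

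**Proposition 1.** *For $n,k\ge1$, let $q=(n!)^k\bigl(2/(1+2^k)\bigr)^{n(n-1)}$. Then*

$$2^{-k(n-1)}\,q\;\le\;p(n,k)\;\le\;2^{n-1}\,q.$$

*Proof.* There are $(1+2^k)^{n(n-1)}$ instances. A representable one is determined by $R$, by $k$ listings of the arguments in order of value, and by the boundaries between value classes in the first listing. This gives at most $2^{n(n-1)}(n!)^k2^{n-1}$ instances.

For the lower bound, give all arguments distinct values and choose any $k$ orders. Choose any $R$ that contains the attack from each argument to its successor in each order. This prescribes at most $k(n-1)$ attacks. Each $G_c$ is then acyclic and has a Hamiltonian path, so it determines its order. Distinct choices therefore give distinct representable instances. ∎

Consequently,

$$\log_2p(n,k)=-n(n-1)\log_2\frac{1+2^k}{2}+kn\log_2n+O(kn).$$

## 6 Open Problems

Theorem 3 rests on a heavy data structure, and we do not know an algorithm for partial defeat functions with only polylogarithmic overhead. The reductions of Section 4 use self-attacks, so they leave open the classification for irreflexive attack relations, and for VAFs that forbid cycles within one value. The stable reduction uses two values and the others use three. Whether two values suffice for hardness under every semantics is not settled here.

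## 7 Conclusion

For a total defeat function, the only obstruction to a representation by values is an attack that is tied in some context and suppressed in some context. This lowers the cost of deciding representability from $O(n^2k+nmk)$ to $O(n+mk)$, the cost of reading the table. Partial tables make the problem P-complete and still admit an almost-linear algorithm. Reproducing only the extensions is complete for one of the first three levels of the polynomial hierarchy, depending on the semantics. So unless P = NP, realisability of general CDAFs has no criterion checkable in polynomial time under any of the four semantics.
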